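# Magic states whose optimal distillation overhead tends to two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal rate of magic state distillation, in the limit of large dimension and weak depolarizing noise, for three families of states. These are the qudit $T$ state in prime dimension $p\equiv2\pmod 3$, the controlled-$S$ state over a field of odd order, and a family of many-qubit cubic phase states. The rate tends to $1/2$, although it equals $1$ without noise. Algebraic geometry codes attain this value, and our upper bounds hold for all adaptive stabilizer protocols, even with an unlimited loan of perfect magic states. For the $T$ state we need the noise level $\eta$ to satisfy $\log(1/\eta)=o(\log p)$. For the other two families the upper bound holds at every $\eta>0$. For these two we also determine the price of not knowing the input. As the dimension grows, a state-independent protocol with uniformly vanishing error can attain half of the state-aware rate on every input, and no larger fraction.

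***Introduction.***—Magic states promote stabilizer operations to universal quantum computation. In practice they are prepared with noise and must be distilled [1,2]. The cost of distillation is its *overhead*, the number of noisy states consumed per clean one. After a long line of work on codes for qubits and qudits [2–4], constant overhead was achieved with algebraic geometry codes [5–7]. Wills, Hsieh and Yamasaki then asked what the optimal constant is [5, Open Question 4].

For entanglement, the low-noise answer is $1$: the hashing protocol turns slightly noisy ebits into almost as many clean ones [8]. Tirone, Mele, Giovannetti and Lami [9] used this fact to show that distillation is locally robust, and hence that an unknown state can be distilled as efficiently as a known one. Takagi *et al.* [10] reached the same conclusion independently, and an analogue holds for asymptotically resource non-generating operations [11]. Ref. [9] suggests extending the method to other resource theories. For magic, where universal protocols have been studied for pure inputs [12], the method loses a factor equal to the low-noise overhead. Thus the price of ignorance also depends on this constant.

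The usual converse bounds are ratios of magic monotones [13,14]. For a continuous monotone, such a ratio tends to $1$ as the noise vanishes. Other known restrictions concern exact protocols. The closest to our work is due to Nezami and Haah [15, Lemma 7], who showed that a qubit triorthogonal code of distance at least two has rate at most $1/2$. The fault patterns that general stabilizer protocols on qubit $T$ states can tolerate exactly are studied in [16].

We prove upper bounds that apply to all stabilizer protocols and allow approximate outputs. For three families of states, they match the rate of algebraic geometry codes as the dimension grows, and the optimal overhead tends to $2$. The reason is as follows. A protocol with many outputs can measure only a small group of Pauli operators. Such a group cannot tell whether most of the inputs are faulty, however adaptively it is chosen.

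***Preliminaries.***—We work with qudits of prime dimension $p$, including $p=2$. Logarithms are to base two. The target $\psi=|\psi\rangle\langle\psi|$ is a pure state of $k$ qudits, and $D=p^k$. We write
$$
\mu(\psi)=\max_W|\langle\psi|W|\psi\rangle|,
$$
where $W$ ranges over Pauli operators that are not multiples of the identity. The depolarized and dephased versions of $\psi$ are
$$
\rho_\eta=(1-\eta)\psi+\eta\,\mathbb 1/D,\qquad \sigma_\eta=(1-\eta)\psi+\eta\,\mathrm{diag}(\psi).
$$

A *stabilizer protocol* consists of stabilizer ancillas, Clifford gates, Pauli measurements, discarding, randomness and arbitrary classical feedforward. The *distillation rate* $R_\psi(\rho)$ is the supremum of all $R$ such that stabilizer protocols convert $\rho^{\otimes n}$ into $\psi^{\otimes\lceil Rn\rceil}$ with vanishing trace distance. The optimal overhead is its inverse.

Our upper bounds cover a larger class of operations. A completely positive, trace non-increasing map is *free* if its Choi operator is a nonnegative combination of pure stabilizer states. Free maps include all stabilizer protocols, with or without postselection, and all completely stabilizer-preserving channels [17].

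We also allow a loan of $\ell\ge0$ perfect copies, which must be returned. For a free map $\Lambda$ from $n+\ell$ to $m+\ell$ systems of $k$ qudits, and an input $\rho$, put
$$
P_{\rm acc}=\operatorname{Tr}\Lambda(\rho^{\otimes n}\otimes\psi^{\otimes\ell}),\qquad
\mathcal F=\operatorname{Tr}\big[\psi^{\otimes(m+\ell)}\Lambda(\rho^{\otimes n}\otimes\psi^{\otimes\ell})\big].
$$
The fidelity conditioned on acceptance is $\mathcal F/P_{\rm acc}$.

***Converse bounds.***—The first bound applies to any state with small Pauli expectation values.

**Theorem 1 (Small Pauli expectations).** *Let $0<\eta\le1/2$ and $\mu(\psi)<\eta^3/32$. For every*
$$
R>\theta_1:=1-\frac1{\log D}\log\frac{\eta^3}{32\,\mu(\psi)}
$$
*there is $\gamma>0$ such that, for all $n$, all $m\ge Rn$ and all $\ell$, every free map with input $\rho_\eta$ satisfies*
$$
\mathcal F\le2^{1-\gamma n}P_{\rm acc}.
$$

No amount of postselection overcomes this bound. When $\mu(\psi)$ is of order $D^{-1/2}$, the threshold is close to $1/2$. This is the typical case. By Lévy's lemma and a union bound, a Haar-random state of $k$ qubits has $\mu=O(\sqrt{k/2^k})$ with high probability, so its rate is at most $1/2+O(\log(k/\eta)/k)$.

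Theorem 1 deteriorates as $\eta\to0$ at fixed dimension. The second bound has a threshold independent of the noise. It applies to uniform superpositions over a set that barely meets its own translates.

**Theorem 2 (Arbitrarily weak noise).** *Let $S\subseteq\mathbb F_p^k$ lie in no proper affine subspace, and let $|\psi\rangle=|S|^{-1/2}\sum_{x\in S}|x\rangle$. Suppose that $\Delta:=\max_{a\ne0}|S\cap(S-a)|<|S|$. For every*
$$
R>\theta_2:=1-\frac1{\log D}\log\frac{|S|}{64(k+1)\Delta}
$$
*there is $\gamma>0$ such that, for all $\eta\in[0,1]$, all $n$, all $m\ge Rn$ and all $\ell$, every free map with input $\sigma_\eta$ satisfies*
$$
\mathcal F\le(1-\eta)^{\gamma n}P_{\rm acc}+2^{1-\gamma n}.
$$

Since $\gamma$ does not depend on $\eta$, the bound is informative even when only one of the $n$ inputs is expected to be faulty.

Both proofs are in the Supplemental Material. They start by showing that a successful branch measures a Pauli group of order at most about $D^{n-m}$. For Theorem 1 we then isolate a set of inputs on which this group is sparse, and show by a three-circles estimate that the branch probability hardly depends on their noise level. For Theorem 2 we observe that a phase error can be removed from an input only by revealing its value or by interfering two of its values. A counting lemma for linear codes shows that either option costs a factor of about $\Delta/|S|$ in probability, per input.

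***Optimal distillation.***—Let $q$ be a power of $p$, and let $\chi(x)=\exp(2\pi i\operatorname{tr}(x)/p)$, where $\operatorname{tr}:\mathbb F_q\to\mathbb F_p$ is the trace. A homogeneous cubic polynomial $f$ on $\mathbb F_q^d$ defines the *cubic state*
$$
|f\rangle=q^{-d/2}\sum_{u\in\mathbb F_q^d}\chi(f(u))|u\rangle .
$$
We call it *scalable* if every nonzero multiple of $f$ is obtained from $f$ by an invertible linear change of variables. We consider three scalable families.

- The qudit $T$ state $T_p$ [3] has $f=x^3$. Here $q=p\ge5$ and $p\equiv2\pmod3$, so that every element of $\mathbb F_p$ is a cube.
- The controlled-$S$ state $CS_q$ has $f=x^2y$, where $q$ is any odd prime power.
- The state $\Gamma_s$ of $2s^2$ qubits, for $s\ge3$, has $q=2^s$ and $f=\operatorname{tr}_{\mathbb F_{q^s}/\mathbb F_q}(y\,x^{q+1})$ with $x,y\in\mathbb F_{q^s}$. It is built from a Gold function [18].

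The following lemma takes the place of hashing. Its construction is that of Refs. [4–7]. We include a proof because we need its exact rate.

**Lemma 3 (Uniform distillation).** *There is an absolute constant $C_0$ with the following property. Put $c_q=\frac12-C_0/\log q$, let $\psi$ be a scalable cubic state over $\mathbb F_q$, and let $0<R<c_q-\frac92\eta$. Then a single sequence of stabilizer protocols achieves rate $R$, with uniformly vanishing error, on all $\rho$ with $\operatorname{Tr}[\rho\psi]\ge1-\eta$.*

Together with the converse bounds, this gives our main result.

**Theorem 4 (Overhead two).** *Let $0<\eta\le1/2$. For each of the three families,*
$$
R_\psi(\rho_\eta)\ge\frac12-\frac92\eta-\frac{C_0}{\log q}.
$$
*Conversely,*
$$
R_\psi(\rho_\eta)\le\frac12+
\begin{cases}
\dfrac{\log(32/\eta^3)}{\log p}, & \psi=T_p,\\[2ex]
\dfrac{\log(64(2s+1))}{2\log q}, & \psi=CS_q,\ q=p^s,\\[2ex]
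\dfrac{s+\log(64(2s^2+1))}{2s^2}, & \psi=\Gamma_s .
\end{cases}
$$
*In all three cases $R_\psi(\psi)=1$. The upper bounds remain valid if only the average error per output is required to vanish.*

***Universal distillation.***—As in [9], a *universal protocol* does not depend on the input state, and it announces how many outputs it has produced. Its error is the trace distance from that many copies of $\psi$, averaged over the announcement. It *attains* rate $R$ on $\rho$ if, on $\rho^{\otimes n}$, it announces at least $Rn$ outputs with probability tending to one. We call it *uniformly sound* if its error tends to zero uniformly over all $\rho$. The entanglement protocol of [9] has this property.

**Theorem 5 (Price of ignorance).**

*(i) Let $\psi$ be a scalable cubic state with $c_q>0$, and fix the number of input qudits. There is a uniformly sound universal stabilizer protocol that attains, on every $\rho$, every rate below $c_qR_\psi(\rho)$.*

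*(ii) Let $\psi$ be $CS_q$ or $\Gamma_s$, and let $\theta$ be its upper bound in Theorem 4. No uniformly sound universal stabilizer protocol attains a rate above $\theta=\theta R_\psi(\psi)$ on the input $\psi$.*

For these two families, the best fraction of the state-aware rate that such a protocol can guarantee therefore tends to $1/2$. Part (i) follows the argument of [9], with Lemma 3 replacing hashing. Part (ii) applies Theorem 2 with $\eta=1/n$. At that noise level the source is faultless with constant probability, so a protocol that is generous on $\psi$ must also release faulty states.

***Discussion.***—For three families of magic states, we have shown that codes of rate $1/2$ are asymptotically optimal among all stabilizer protocols. Adaptivity, approximation and borrowed magic do not improve on them. For two of the families, the same factor separates state-aware distillation from uniformly sound universal distillation, in contrast with entanglement.

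These results concern large dimension. The corrections decay only logarithmically, and our bounds give nothing for the single-qubit $T$ state. For the Toffoli state $f=xyz$ over a large field, Lemma 3 and Theorem 2 place the low-noise rate between $1/2-o(1)$ and $2/3+o(1)$, and we have not closed this gap. We also leave open whether the bound for $T_p$ can be made independent of $\eta$, and whether Theorem 5(ii) has an analogue when the error need only vanish separately for each input.

---

# Supplemental Material

## I. Preliminaries

A *site* is a system of $k$ qudits, with computational basis indexed by $V=\mathbb F_p^k$. Pauli operators $W_g$ on $n$ sites are labelled, up to phase, by $g\in(V\times V)^n$. The two components of $g$ are its shift part and its phase part. The support of $g$ is the set of sites on which it is nonzero, and $|g|$ is the size of the support.

An operator has *width at most $w$* if it is a linear combination of Pauli operators whose labels lie in a subspace with at most $w$ elements. If $M=\sum_gm_gW_g$ is positive semidefinite, then
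$$
|m_g|\le\tau(M):=D^{-n}\operatorname{Tr}M. \tag{1}
$$

We write $\|\cdot\|$ for the operator norm. For $M,\omega\ge0$ define
$$
\|M\|_\omega=\|M^{1/2}\omega M^{1/2}\|.
$$
This quantity is homogeneous and subadditive in $\omega$. It equals $\|L\omega L^\dagger\|$ whenever $L^\dagger L=M$, and it equals $\|UMU^\dagger\|$ whenever $U^\dagger U=\omega$. In particular, for a pure state $\xi$ on some of the sites,
$$
\|M\|_{\xi\otimes\omega}=\big\|\langle\xi|M|\xi\rangle\big\|_\omega. \tag{2}
$$

A *stabilizer projector* is the average of an abelian group $\mathcal G$ of Pauli operators containing no nontrivial scalar. On $n$ sites it has rank $D^n/|\mathcal G|$.

A free map has Kraus operators whose vectorizations are multiples of pure stabilizer states. The marginals of a pure stabilizer state, and their transposes, are multiples of stabilizer projectors. Hence each such Kraus operator $K$ satisfies
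$$
K^\dagger K\propto\Pi,\qquad KK^\dagger\propto\Pi' \tag{3}
$$
for stabilizer projectors $\Pi$ and $\Pi'$ of equal rank.

## II. Two elementary estimates

The next two lemmas give an approximate form of two known tools: the reduction of protocols to code projections [19], and the monotonicity of stabilizer nullity [20]. Throughout this section, $\mu=\mu(\psi)<1$.

**Lemma S1.** *There is $\beta>0$, depending only on $\psi$, such that every stabilizer projector $\Pi'$ on any number $m$ of sites, with group $\mathcal G'$, satisfies $\operatorname{Tr}[\Pi'\psi^{\otimes m}]\le|\mathcal G'|^{-\beta}$.*

*Proof.* Let $|\mathcal G'|=p^r$, and let $g$ be the label of a uniformly random element of $\mathcal G'$. The overlap is at most $\mathbb E\,\mu^{|g|}$. The labels form an $r$-dimensional subspace, so some $r$ coordinates of $g$ are independent and uniform. These coordinates meet at least $r/(2k)$ sites. Keeping one coordinate in each of these sites gives
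$$
\mathbb E\,\mu^{|g|}\le\Big(\frac{1+\mu}2\Big)^{r/(2k)}.\qquad\square
$$

**Lemma S2.** *Let $\Lambda$ be free, let $\omega=\rho^{\otimes n}$, and let $\epsilon>0$. There are operators $M_i\ge0$ on $n$ sites, each of width at most $D^{n-m+\epsilon n}$, such that*
$$
\sum_iM_i\le\mathbb 1,\qquad\sum_i\operatorname{Tr}[M_i\omega]\le P_{\rm acc},\qquad
\mathcal F\le D^{-\beta\epsilon n}P_{\rm acc}+\sum_i\|M_i\|_\omega .
$$

*Proof.* Take a Kraus operator $K$ as in (3), with groups $\mathcal G$ and $\mathcal G'$. Equality of ranks gives $|\mathcal G|=D^{n-m}|\mathcal G'|$. Put $L=K(\mathbb 1\otimes|\psi\rangle^{\otimes\ell})$. The output of this branch is $L\omega L^\dagger$, which is supported in the range of $\Pi'$.

If $|\mathcal G'|\ge D^{\epsilon n}$, then by Lemma S1 the branch contributes at most $D^{-\beta\epsilon n}\operatorname{Tr}[L\omega L^\dagger]$ to $\mathcal F$.

Otherwise, put $M=L^\dagger L$. The branch contributes at most $\|L\omega L^\dagger\|=\|M\|_\omega$. The Pauli labels of $M$ are restrictions of labels of $\mathcal G$, so $M$ has width at most $|\mathcal G|\le D^{n-m+\epsilon n}$.

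Let the $M_i$ be the operators from the second case, and sum over branches. The first two inequalities follow from $\sum K^\dagger K\le\mathbb 1$ and the definition of $P_{\rm acc}$. $\square$

If $m>(1+\epsilon)n$, the second case cannot occur. Hence $R_\psi(\rho)\le1$ for every state $\rho$ of $k$ qudits, and $R_\psi(\psi)=1$.

## III. Proof of Theorem 1 of the main text

Put $\zeta=\eta^3/32$, so that $\mu<\zeta$. The squared Pauli expectations of a pure state sum to $D$, which gives
$$
\mu^2\ge\frac1{D+1}\ge\frac1{2D}. \tag{4}
$$

**Lemma S3.** *Let $t\ge0$, and let $M\ge0$ on $n$ sites have width at most $(\zeta/\mu)^{n-t}$. Then*
$$
\|M\|_{\rho_\eta^{\otimes n}}\le e^{-\eta t/4}\operatorname{Tr}[M\rho_\eta^{\otimes n}].
$$

*Proof.* **Step 1: removing the dense part.** Let $G$ be a subspace containing the labels of $M$, with $|G|\le(\zeta/\mu)^{n-t}$. For a set of sites $H$, let $G_H$ consist of the elements of $G$ supported in $H$. Choose $H$ to maximize $|G_H|(\mu/\zeta)^{|H|}$. Let $B$ be its complement, and put $b=|B|$.

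Comparison with the empty set gives $(\zeta/\mu)^{|H|}\le|G|$, so $b\ge t$. For $A\subseteq B$, comparison with $H\cup A$ gives
$$
\#\{g|_B:\ g\in G,\ \operatorname{supp}(g|_B)\subseteq A\}=\frac{|G_{H\cup A}|}{|G_H|}\le(\zeta/\mu)^{|A|}. \tag{5}
$$

Write the input on $H$ as a mixture of pure states $\xi$. By subadditivity and (2), it suffices to prove that
$$
\|N\|_{\rho_\eta^{\otimes b}}\le e^{-\eta b/4}\operatorname{Tr}[N\rho_\eta^{\otimes b}] \tag{6}
$$
for each nonzero $N=\langle\xi|M|\xi\rangle$. Normalize $N$ so that $\tau(N)=1$. Its Pauli coefficients then have modulus at most one, and its labels obey (5).

**Step 2: an upper bound on the left side of (6).** For $E\subseteq B$, contract $N$ with $\psi$ on $B\setminus E$. Grouping the labels by their support $A$, we find that the resulting operator has norm at most
$$
\sum_{A\subseteq B}(\zeta/\mu)^{|A|}\mu^{|A\setminus E|}=(1+\zeta)^{b-|E|}(1+\zeta/\mu)^{|E|}.
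$$
Now expand
$$
\rho_\eta^{\otimes b}=\sum_{E\subseteq B}(1-\eta)^{b-|E|}(\eta/D)^{|E|}\,\psi^{\otimes B\setminus E}\otimes\mathbb 1_E .
$$
By (4), $(1+\zeta/\mu)/D\le2\mu^2+2\zeta\mu\le\zeta$. Subadditivity and (2) therefore give
$$
\|N\|_{\rho_\eta^{\otimes b}}\le\big[(1-\eta)(1+\zeta)+\eta\zeta\big]^b=(1-\eta+\zeta)^b\le e^{-3\eta b/4}. \tag{7}
$$

**Step 3: a lower bound on the right side of (6).** Consider the polynomial
$$
\phi(z)=\operatorname{Tr}\big[N\,(z\psi+(1-z)\mathbb 1/D)^{\otimes b}\big].
$$
We have $\phi(0)=1$, and we must bound $\phi(z_0)$ from below at $z_0=1-\eta$. Put $\delta=\eta^2/4$.

The Pauli expansion of $N$ and (5) give $|\phi(z)|\le(1+\zeta|z|)^b$ for all complex $z$. On the circle $|z-z_0|=1/\delta$, this is at most $e^{2\zeta b/\delta}=e^{\eta b/4}$.

Since $N\ge0$, we can also write $\phi(z)=\sum_Ea_E\,z^{b-|E|}(1-z)^{|E|}$ with all $a_E\ge0$. Recall that $\eta\le z_0$. On the circle $|z-z_0|=\delta$, it follows that
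$$
|\phi(z)|\le(1+\delta/\eta)^b\phi(z_0)\le e^{\eta b/4}\phi(z_0).
$$

Apply Hadamard's three-circles theorem about $z_0$, with radii $\delta$, $1$ and $1/\delta$. The origin lies inside the middle circle, so
$$
1=|\phi(0)|^2\le\max_{|z-z_0|=1}|\phi(z)|^2\le e^{\eta b/2}\phi(z_0).
$$
Together with (7), this proves (6). $\square$

*Proof of Theorem 1.* Apply Lemma S2 with $\epsilon=(R-\theta_1)/2$. By definition $D^{1-\theta_1}=\zeta/\mu$, and (4) gives $\zeta/\mu\le D$. So each $M_i$ has width at most
$$
D^{(1-\theta_1-\epsilon)n}\le(\zeta/\mu)^{n-\epsilon n}.
$$
Lemma S3 now yields $\mathcal F\le(D^{-\beta\epsilon n}+e^{-\eta\epsilon n/4})P_{\rm acc}$. $\square$

## IV. Counting patchworks of codewords

Let $C\subseteq V^n$ be an $\mathbb F_p$-linear subspace. The *patchwork* of a sequence $c^{(1)},\dots,c^{(T)}\in C$ is the word $v\in V^n$ defined as follows. Its entry $v_j$ is the first nonzero element among $c^{(1)}_j,\dots,c^{(T)}_j$, or zero if there is none.

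This operation is analogous to the composition of covectors in oriented matroids [21]. Although $T$ is unrestricted, there are few patchworks. The use of degree sequences in Step 3 below is adapted from Postnikov [22].

**Lemma S4.** *The number of distinct patchworks of $C$ is at most $|C|\,(16(k+1))^n$.*

*Proof.* **Step 1: leading parts.** Given a sequence with patchwork $v$, let $w_j$ be the index of the first word that is nonzero at site $j$. Set $w_j=T+1$ if there is none. For a word $c\ne0$, let $\mathrm{in}_w(c)$ be obtained by keeping the sites of its support where $w$ is largest and setting the others to zero.

The word $c^{(t)}$ is supported on $\{j:w_j\le t\}$, and it is nonzero wherever $w_j=t$. Hence $v$ is the sum of $\mathrm{in}_w(c^{(t)})$ over the values $t\le T$ taken by $w$.

**Step 2: a subspace containing $v$.** An *information set* is a set $I$ of $\mathbb F_p$-coordinates onto which $C$ projects bijectively. Its *profile* lists how many of its coordinates lie in each site. There are at most $(k+1)^n$ profiles. Fix once and for all one information set for each profile that occurs.

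Give each coordinate $a$ the weight $w(a)$ of its site. The total weight of an information set depends only on its profile. So one of the fixed sets, say $I$, has maximum weight among all information sets.

For $a\in I$, let $g_a\in C$ be the word equal to $1$ at $a$ and to $0$ on the rest of $I$. If $g_a$ is nonzero at a coordinate $a'\notin I$, then exchanging $a$ for $a'$ gives another information set, and so $w(a')\le w(a)$.

Now let $c=\sum_a\lambda_ag_a\ne0$, and let $t=\max\{w(a):\lambda_a\ne0\}$. The largest weight on the support of $c$ is $t$, and
$$
\mathrm{in}_w(c)=\sum_{a:\,w(a)=t}\lambda_a\,\mathrm{in}_w(g_a).
$$
Thus $v$ lies in $C_w=\operatorname{span}\{\mathrm{in}_w(g_a):a\in I\}$, which has at most $|C|$ elements. It remains to show that each $I$ gives rise to at most $16^n$ spaces $C_w$.

**Step 3: counting the subspaces.** Fix $I$. For distinct sites $i$ and $j$, draw an edge $j\to i$ if some $g_a$ with $a$ in site $j$ is nonzero at site $i$. This graph depends only on $I$. Every $w$ for which $I$ has maximum weight satisfies $w_j\ge w_i$ on all edges. Call an edge *tight* if equality holds. The set of tight edges determines each $\mathrm{in}_w(g_a)$, and hence $C_w$.

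Choose a spanning forest $\mathcal T$ of the tight edges, ignoring their directions, and record its out-degree and in-degree sequences. Each is a list of $n$ nonnegative integers with sum less than $n$. So there are at most $16^n$ possible records.

Suppose that $w$ and $w'$, with forests $\mathcal T$ and $\mathcal T'$, have the same record. Then
$$
\sum_{(j\to i)\in\mathcal T'}(w_j-w_i)=\sum_{(j\to i)\in\mathcal T}(w_j-w_i)=0 .
$$
Every term on the left is nonnegative, so $w$ is constant on the components of $\mathcal T'$. Therefore every edge tight for $w'$ is tight for $w$. By symmetry, the two sets of tight edges coincide. $\square$

## V. Proof of Theorem 2 of the main text

The hypotheses imply $\mu(\psi)<1$. Indeed, no nonzero shift preserves $S$, and no nontrivial diagonal Pauli operator is constant on $S$. They also imply $\Delta\ge1$.

**Lemma S5.** *Let $t\ge0$, and let $M\ge0$ on $n$ sites have its labels in a subspace $G$. Then*
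$$
\|M\|_{\sigma_\eta^{\otimes n}}\le(1-\eta)^t\operatorname{Tr}[M\sigma_\eta^{\otimes n}]+\tau(M)\,|G|\,|S|^t\Big(\frac{64(k+1)\Delta}{|S|}\Big)^n .
$$

*Proof.* **Step 1: frozen sites.** Let $C\subseteq V^n$ be the space of shift parts of $G$. Then $M=\bigoplus_uM_u$ is block diagonal over the cosets $u$ of $C$. Each matrix entry of $M$ receives contributions from at most $|G|/|C|$ labels, so (1) gives
$$
|\langle x|M|x'\rangle|\le\tau(M)\,|G|/|C|. \tag{8}
$$

Put $X_u=u\cap S^n$, and ignore the cosets for which this set is empty. A site is *frozen* in $u$ if all elements of $X_u$ agree there. The *signature* of $u$ is the pair $(J,z)$, where $J$ is the set of frozen sites and $z\in S^J$ lists their values. Define
$$
a_{J,z}=\sum_{u\text{ of signature }(J,z)}\operatorname{Tr}[M_u\sigma_\eta^{\otimes n}] .
$$
These numbers are nonnegative, and their sum is $\operatorname{Tr}[M\sigma_\eta^{\otimes n}]$.

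**Step 2: each signature has small weight.** Fix $(J,z)$. We count the pairs $(x,x')$ that lie in a common set $X_u$ of this signature.

Given such a pair, list $X_u$ as $x^{(1)},x^{(2)},\dots$ with $x^{(1)}=x'$. Let $v$ be the patchwork of the words $x^{(i)}-x\in C$. On $J$, both $x$ and $x'$ equal $z$. At a site $j\notin J$, we have
$$
v_j\ne0,\qquad x_j\in S\cap(S-v_j),\qquad x'_j\in\{x_j,\ x_j+v_j\}.
$$
So each patchwork arises from at most $(2\Delta)^{n-|J|}$ pairs.

The entries of $\sigma_\eta^{\otimes n}$ vanish outside $S^n$ and have modulus at most $|S|^{-n}$. Combining Lemma S4 with (8), the factors $|C|$ cancel and we obtain
$$
a_{J,z}\le\tau(M)\,|G|\Big(\frac{16(k+1)}{|S|}\Big)^n(2\Delta)^{n-|J|}. \tag{9}
$$

**Step 3: distant signatures decohere.** Choose unit vectors $e_a$, for $a\in S$, with $\langle e_a|e_{a'}\rangle=1-\eta$ whenever $a\ne a'$. Put $e_x=\bigotimes_je_{x_j}$ and
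$$
U=|S|^{-n/2}\sum_{x\in S^n}|e_x\rangle\langle x| .
$$
Then $U^\dagger U=\sigma_\eta^{\otimes n}$. Let $A_J$ be the sum of $UM_uU^\dagger$ over the cosets with frozen set $J$. We have
$$
\|M\|_{\sigma_\eta^{\otimes n}}=\|UMU^\dagger\|\le\sum_J\|A_J\| .
$$

Fix $J$, and diagonalize each term of $A_J$. This gives $A_J=\sum_i|\xi_i\rangle\langle\xi_i|$ with nonzero vectors of the form $\xi_i=e_{z(i)}\otimes\xi_i'$, where $z(i)\in S^J$. Moreover, $\sum_{i:z(i)=z}\|\xi_i\|^2=a_{J,z}$. Writing $d_H$ for the Hamming distance,
$$
|\langle\xi_i|\xi_{i'}\rangle|\le(1-\eta)^{d_H(z(i),z(i'))}\,\|\xi_i\|\,\|\xi_{i'}\| .
$$

The norm of $A_J$ is the largest eigenvalue of the Gram matrix of the $\xi_i$. Conjugate that matrix by $\mathrm{diag}(\|\xi_i\|)$, and bound its eigenvalues by the largest absolute row sum. This gives
$$
\|A_J\|\le\max_z\sum_{z'}(1-\eta)^{d_H(z,z')}a_{J,z'} .
$$
At most $2^{|J|}|S|^t$ strings $z'$ lie within distance $t$ of a given $z$. Hence
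$$
\|A_J\|\le(1-\eta)^t\sum_{z'}a_{J,z'}+2^{|J|}|S|^t\max_{z'}a_{J,z'} .
$$
Insert (9) and sum over $J$. The lemma follows, since
$$
\sum_J2^{|J|}(2\Delta)^{n-|J|}=(2+2\Delta)^n\le(4\Delta)^n.\qquad\square
$$

*Proof of Theorem 2.* Put $\epsilon=(R-\theta_2)/3$. Apply Lemma S2, and then Lemma S5 with $t=\epsilon n$. We have $\sum_i\tau(M_i)\le1$, $|S|\le D$ and $64(k+1)\Delta/|S|=D^{\theta_2-1}$. So the additive terms from Lemma S5 sum to at most
$$
D^{(1-R+\epsilon)n}\,D^{\epsilon n}\,D^{(\theta_2-1)n}=D^{-\epsilon n}.
$$
Therefore $\mathcal F\le(1-\eta)^{\epsilon n}P_{\rm acc}+D^{-\epsilon n}+D^{-\beta\epsilon n}$. We may take $\gamma=\epsilon\min\{1,\beta\}$. $\square$

## VI. Proof of Lemma 3 of the main text

We use two facts about smooth, projective, geometrically irreducible curves.

1. There is an absolute constant $\alpha>0$ such that, for every prime power $q$ and every $g$, some curve of genus $g$ over $\mathbb F_q$ has at least $\alpha g\log q$ rational points [23].
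2. Let $\mathcal L(a)$ be the space of functions whose only pole is at a fixed rational point $P_\infty$, with order at most $a\ge0$. Then $\dim\mathcal L(a)\le a+1$. Moreover, its elements take arbitrary prescribed values on any set of at most $a-2g+1$ other rational points. This follows from the Riemann–Roch theorem [24].

Put $C_0=9/(2\alpha)$.

**Step 1: reduction to phase errors.** Let $U_f$ be the diagonal gate with entries $\chi(f(u))$. Let $X^a$ be the shift by $a$, and let $Z^e$ have entries $\chi(e\cdot u)$. Since $f(u+a)-f(u)$ has degree at most two in $u$, the operators $U_fX^aU_f^\dagger$ are Clifford. Their joint eigenbasis is $\{Z^e|f\rangle\}$, with distinct characters. Applying a uniformly random one therefore turns $\rho$ into a mixture of the states $Z^e|f\rangle$, in which $e\ne0$ has probability at most $\eta$.

A copy of $Z^e|f\rangle$ applies $Z^eU_f$ to a data register by gate teleportation. One measures the difference of the two registers and corrects the resulting quadratic phase. By scalability, the same copy can instead apply $U_{\lambda f}$ for any $\lambda\ne0$, with a phase error exactly when $e\ne0$.

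**Step 2: the code.** By the assumption on $R$, we can choose
$$
\epsilon>2\eta+\frac2{\alpha\log q}\qquad\text{with}\qquad R<\frac12-\frac94\epsilon .
$$
For large $n$, set
$$
N=\Big\lfloor\frac n{2/3+\epsilon}\Big\rfloor,\qquad g=\Big\lceil\frac{N+1}{\alpha\log q}\Big\rceil,\qquad a=\Big\lfloor\frac{N-2}3\Big\rfloor,
$$
$$
m=\lceil(1/3-\epsilon)N\rceil,\qquad t=\Big\lfloor\frac{a-2g+1-m}2\Big\rfloor .
$$
Then $N-m\le n$ and $\lim t/N>\eta$. Also
$$
\lim\frac mn=\frac{1/3-\epsilon}{2/3+\epsilon}\ge\frac12-\frac94\epsilon>R .
$$

Take a curve of genus $g$ with distinct rational points $P_\infty,P_1,\dots,P_N$. Since $\dim\mathcal L(3a)<N$, there is a nonzero $\lambda\in\mathbb F_q^N$ such that
$$
\sum_i\lambda_i\,h(P_i)=0\qquad\text{for all }h\in\mathcal L(3a). \tag{10}
$$
By interpolation, the support of $\lambda$ has more than $3a-2g+1\ge m$ elements. Split it into a set $O$ of $m$ output points and a set $I$ of at most $n$ input points.

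**Step 3: the protocol.** Prepare the uniform superposition over $u\in\mathcal L(a)^d$. For each $i\in I$, compute $u(P_i)$ into an ancilla, apply $U_{-\lambda_if}$ using one noisy copy, and uncompute. Evaluation is linear, so these computations are Clifford. Since $f(u)\in\mathcal L(3a)$, Eq. (10) shows that the resulting state is proportional to
$$
\sum_u\chi\Big(\sum_{j\in O}\lambda_jf(u(P_j))+\sum_{i\in I}e_i\cdot u(P_i)\Big)|u\rangle ,
$$
where the $e_i$ are the phase errors.

Write $\mathcal L(a)=\mathcal L_0\oplus\mathcal L_1$, where $\mathcal L_0$ consists of the functions vanishing on $O$. Evaluation on $O$ identifies $\mathcal L_1$ with $\mathbb F_q^m$. The state is a product across this decomposition. Measuring the first factor in the Fourier basis reveals the functional $u\mapsto\sum_ie_i\cdot u(P_i)$ on $\mathcal L_0^d$.

Since $m+2t\le a-2g+1$, the elements of $\mathcal L_0$ take arbitrary values on any $2t$ input points. The functional therefore identifies the errors whenever at most $t$ of them are nonzero. A Pauli correction then leaves $\bigotimes_{j\in O}|\lambda_jf\rangle$, which scalability turns into $\psi^{\otimes m}$.

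By Hoeffding's inequality, more than $t$ errors occur with exponentially small probability, uniformly in $\rho$. $\square$

## VII. Proof of Theorem 4 of the main text

The lower bound is Lemma 3. We turn to the upper bounds.

**The $T$ state.** A Pauli operator with nonzero shift has expectation $1/p$ times a quadratic Gauss sum. The other nontrivial Pauli operators have expectation zero. Thus $\mu=p^{-1/2}$ and $D=p$, and $\theta_1$ is the stated bound. If the hypothesis of Theorem 1 fails, the stated bound is at least $1$, and it follows from Section II.

**The other two families.** A Fourier transform on $y$, which is Clifford, turns each state into the uniform superposition over $S=\{(x,Q(x))\}$. Here $Q(x)=x^2$ or $Q(x)=x^{q+1}$. The set $S$ lies in no proper affine subspace provided that $\operatorname{tr}(\nu Q(x))$ has a nonzero polar form for every $\nu\ne0$, where the trace is to $\mathbb F_p$.

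For $CS_q$, the polar form is $2\operatorname{tr}(\nu xa)$, which is nonzero. For $a\ne0$, the map $x\mapsto(x+a)^2-x^2$ is injective. So $\Delta=1$, $|S|=q$, $D=q^2$ and $k=2s$.

For $\Gamma_s$, the polar form is
$$
\operatorname{tr}\big(\nu(x^qa+xa^q)\big)=\operatorname{tr}\big(x^q(\nu a+\nu^qa^{q^2})\big).
$$
It is nonzero, because $\nu a+\nu^qa^{q^2}$ has at most $q^2<q^s$ roots $a$. For $a\ne0$, the additive map $x\mapsto x^qa+xa^q$ has kernel $a\mathbb F_q$. So $\Delta=q$, $|S|=q^s$, $D=q^{2s}$ and $k=2s^2$.

In both cases $\theta_2$ is the stated bound. The Toffoli state mentioned in the Discussion has $S=\{(x,y,xy)\}$, with $\Delta=q$, $|S|=q^2$ and $D=q^3$.

It remains to pass from dephasing to depolarizing noise. Put $\eta'=\eta|S|/D$ and $\pi=(1-\eta)/(1-\eta')$. Then
$$
\rho_\eta-\pi\sigma_{\eta'}=\eta\,\mathbb 1/D-\pi\eta'\,\mathrm{diag}(\psi)
$$
is diagonal and positive semidefinite. Hence a stabilizer protocol converts $\sigma_{\eta'}$ into $\rho_\eta$: it keeps the state with probability $\pi$, and otherwise prepares a suitable diagonal state. Theorem 2 now gives $R_\psi(\rho_\eta)\le\theta_2$.

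**The final assertions.** All three families have $\mu<1$, so $R_\psi(\psi)=1$ by Section II.

Now fix $\eta>0$, and let $m=\lceil Rn\rceil$ with $R$ above the stated bound. We have shown that every protocol has fidelity at most $2^{-cn}$, for some $c>0$ and all large $n$. Appending a Pauli operator to the protocol gives the same bound for each vector of the orthonormal basis $\{Z^e|f\rangle^{\otimes m}\}$.

For small enough $\delta>0$, at most $2^{cn/2}$ patterns $e$ are nonzero on at most $\delta m$ sites. With probability tending to one, measuring the output in this basis therefore finds more than $\delta m$ faulty copies. The average error per output is thus at least $\delta-o(1)$. $\square$

## VIII. Proof of Theorem 5 of the main text

Steps 1 and 2 adapt the local robustness lemma and the countable menu of [9].

**Step 1: local robustness up to the factor $c_q$.** Let $0<R<c_qR_\psi(\rho)$. Choose positive numbers $\eta$, $R_1$ and $R_2$ with
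$$
R_1<R_\psi(\rho),\qquad R_2<c_q-\tfrac92\eta,\qquad R<R_1R_2 .
$$
For some $b$, a protocol converts $\rho^{\otimes b}$ into $h\ge R_1b$ copies of $\psi$ with error at most $\eta/2$. If $\rho'$ is within trace distance $r=\eta/(2b)$ of $\rho$, the same protocol has error at most $\eta$ on $\rho'^{\otimes b}$.

Run this protocol on $\lfloor n/b\rfloor$ blocks. For each $j\le h$, the $j$-th outputs of the different blocks are independent and identically distributed, with fidelity at least $1-\eta$. Apply Lemma 3 at rate $R_2$ to each of these $h$ collections. The target is a pure product state, so the total infidelity is at most the sum of the $h$ infidelities. This achieves rate $R$ with uniformly vanishing error on the ball of radius $r$ about $\rho$.

**Step 2: the universal protocol.** For each rational $R>0$, the open balls of radius $r/4$ from Step 1 cover $\{\rho:R<c_qR_\psi(\rho)\}$. Take a countable subcover for each $R$, and enumerate all the chosen balls. Entry $a$ consists of a rate $R_a$, a center $\rho_a$, a radius $r_a$ and a sequence of protocols.

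Use $\lfloor\sqrt n\rfloor$ copies for tomography by Pauli measurements. Let $A(n)\to\infty$ slowly enough that two conditions hold. First, the estimate is within $\min_{a\le A(n)}r_a/4$ of the input with probability tending to one, uniformly in the input. Second, the largest error of the first $A(n)$ protocols, each on its ball of radius $r_a$, tends to zero.

Among the entries $a\le A(n)$ whose center is within $r_a/2$ of the estimate, choose one of largest rate, and run it on the remaining copies. If there is none, announce zero outputs.

When tomography succeeds, the input lies within $r_a$ of the chosen center. So the protocol is uniformly sound. Given $\rho$ and a positive rational $R<c_qR_\psi(\rho)$, some entry of rate $R$ has its center within $r_a/4$ of $\rho$. For large $n$, this entry is eligible whenever tomography succeeds. This proves (i).

**Step 3: optimality.** Work in the basis of Section VII, so that $\theta=\theta_2$. Suppose that a universal protocol attains a rate $R>\theta_2$ on $\psi$. Let $\Lambda_n$ be the free map that runs the protocol, accepts if at least $m=\lceil Rn\rceil$ outputs are announced, and keeps the first $m$.

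Apply $\Lambda_n$ to the input $\sigma_{1/n}$. Since $\sigma_{1/n}^{\otimes n}\ge(1-1/n)^n\psi^{\otimes n}$, we have $P_{\rm acc}\ge e^{-1}-o(1)$. The error of the protocol on this input is at least $P_{\rm acc}-\mathcal F$. By Theorem 2,
$$
P_{\rm acc}-\mathcal F\ge(1-e^{-\gamma})\,e^{-1}-o(1).
$$
So the protocol is not uniformly sound, which proves (ii). $\square$
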